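# Minimax Regret for Contextual Learning to Rank under Multinomial Logit Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking system must learn how clicks depend on the user, the item and the display position. We study this task under multinomial logit (MNL) choice, with $J$ items, $K$ slots, and bounded utilities that are linear in $d$ features. Unknown position biases form part of the parameter. We determine the minimax regret over $T$ rounds, up to logarithmic factors, in two settings. When contexts may react to earlier clicks, the best known bound was $\tilde O(d\sqrt T)$. We show that the correct rate is $d^{3/4}\sqrt T$, provided $J\ge Kd$ and $T$ exceeds a fixed power of $d$. When contexts are arbitrary but fixed in advance, we show that the rate is $\min\{T,\sqrt{dT}\}$ at every horizon, and that it is attainable in polynomial time. Both upper bounds depend only logarithmically on $J$ and $K$, and neither leading term depends on the curvature of the logit model. The policies control the utility differences between pairs of alternatives, rather than the rewards of whole lists.

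## 1 Introduction

A website must decide which items to show and where to put them, and it learns about both only from clicks. Grant and Leslie (2020) described this learning to rank (LTR) task with an MNL choice model. Their user views the whole list and clicks at most once, with odds given by the product of an item's attractiveness and a slot's position bias. They bounded the regret of learning these quantities, and proposed a contextual version for further study.

The contextual version is the one a deployed system faces, since users differ and there are too many items to learn separately. It contains the contextual MNL bandit, for which the standard guarantee is $\tilde O(d\sqrt T)$. The lower bounds matching this guarantee use a number of items exponential in $d$. For smaller catalogues, better rates were known only for contexts that cannot react to the clicks, and only after a burn-in.

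We find the minimax regret with and without such reactions. The two rates differ by a factor of $d^{1/4}$.

### 1.1 Problem Definition

There are $J$ items and $K\le J$ slots. An *alternative* is an item-slot pair or the no-click option $0$, so there are $N=JK+1$ alternatives. An action is an ordered list of $K$ distinct items. We identify it with the set $S$ containing its $K$ item-slot pairs and $0$. Our regret upper bounds hold for any family $\mathcal A$ of non-empty sets of alternatives. They therefore also cover lists with empty slots, and the usual contextual MNL bandit.

In round $t\in[T]$ the decision-maker first sees a *context*. This gives each alternative $i$ a feature vector $x_{t,i}\in\mathbb R^d$, a base weight $\mu_{t,i}>0$ and a reward $r_{t,i}\in[0,1]$. For $i=0$ these are $0$, $1$ and $0$. We drop $t$ when it is clear. If the action is $S_t=S$, the click variable $Q_t\in S$ has law

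$$p_S(i)=\frac{\mu_i e^{u_i}}{\sum_{j\in S}\mu_j e^{u_j}},\qquad u_i=x_i^\top\theta, \tag{1}$$

where $\theta$ is unknown. Write $z_{ij}=x_i-x_j$. We assume that, for known $B,b\ge1$ and in every round,

$$\|x_i\|\le1,\qquad \|\theta\|\le B,\qquad |z_{ij}^\top\theta|\le b . \tag{2}$$

The model of Grant and Leslie arises when the features are scaled indicators of the item and the slot, and every click earns reward one. Replacing the item indicator by user-item features gives its contextual version, with the position biases still unknown.

Let $R(S)=\sum_{i\in S}p_S(i)r_i$ and $\Delta(S)=\max_{S'\in\mathcal A}R(S')-R(S)$. The regret is $Reg(T)=\mathbb E\sum_t\Delta_t(S_t)$. We consider two settings.

- Contexts are *oblivious* if their sequence is fixed before play.
- Contexts are *adaptive* if each may depend on the earlier actions and clicks.

In both settings the contexts may depend on $\theta$. Throughout,

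$$L=\log(3dBT),\qquad \ell=\min\{d,\log(2N)\},\qquad \Lambda=e^{2b}.$$

We write $[a]_c$ for $a$ clipped to $[-c,c]$. The letter $C$ denotes a universal constant that may change between lines. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$ and $\log N$.

### 1.2 On Approaches to the Problem

An upper confidence bound policy uses an ellipsoid of radius about $\sqrt d$ and pays this radius times $\sqrt{dT}$. However, the rewards of all lists depend on $\theta$ only through the $N^2$ differences $z_{ij}^\top\theta$. We therefore seek intervals for these differences alone.

With oblivious contexts, one can hope for a radius near $\sqrt{\log N}$. The obstacle is the bias of the maximum likelihood estimator (MLE), which standard analyses control only after about $d^2$ observations. We instead use a randomised estimator that tracks a process with exactly symmetric error.

With adaptive contexts, features can be aligned with the current estimation error. Someone who knew $\theta$ could still maintain a radius $m$ by correcting the estimate about $d/m^2$ times, each time along one pair of alternatives. Our policy competes with all such sequences of corrections. This costs about $(m+\sqrt d/m)\sqrt{dT}$, which is smallest at $m=d^{1/4}$.

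### 1.3 Key Contributions

Let $Reg^*(T)$ be the minimax regret over problems satisfying (2). Our main result follows from Propositions 6 to 9.

**Theorem 1.** *Fix $b\ge1$.*

*(a) With oblivious contexts, $J\ge2K^2$ and $B\ge\sqrt d$, for every $T$,*

$$C^{-1}\min\{T,\sqrt{d\ell T}\}\le Reg^*(T)\le C_b L^2\min\{T,\sqrt{d\ell T}\},$$

*where $C_b$ depends only on $b$.*

*(b) With adaptive contexts, $d$ sufficiently large, $J\ge Kd$ and $T\ge d^{9/2}$,*

$$Reg^*(T)=\tilde\Theta\big(d^{3/4}\sqrt T\big).$$

To our knowledge, part (b) is the first improvement on $d\sqrt T$ for adaptive contexts that depends only logarithmically on the number of items. This is so even for logistic bandits, where $K=1$. Part (a) shows that oblivious contexts need neither a diversity assumption nor a burn-in of more than nearly linear length. Its rate is attained in polynomial time, at the cost of further logarithmic factors (Proposition 10).

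### 1.4 Related Work

For unknown position biases and no features, Grant and Leslie (2020) give a bound of $\tilde O(K^2\sqrt{JT})$. Chen et al. (2026) study multiplicative and general position effects, also without features.

For the contextual MNL bandit, Chen et al. (2020) and Lee and Oh (2024, 2025) obtain $\tilde O(d\sqrt T)$ regret. The last of these allows adaptive contexts and replaces $T$ by the total reward variance. Such results involve a curvature constant $\kappa^{-1}$, which can be of order $K^2e^{3B}$, in an additive term.

Oh and Iyengar (2021) obtain $\tilde O(\kappa^{-1}\sqrt{dT})$ for independent contexts with a well-conditioned covariance. Han et al. (2025) remove $\kappa^{-1}$ from the leading term, and Zhang et al. (2026) also treat pricing. Bae and Lee (2026) obtain $\tilde O(\sqrt{dT})$ for logistic bandits without context diversity. Thus the leading order $\sqrt{dT}$ in part (a) is not itself new. Our contribution there is an additive term that is nearly linear in $d$ and only logarithmic in $K$, for arbitrary contexts and action families.

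For linear bandits, Jin (2026) discovered that adaptive action sets lead to the rate $d^{3/4}\sqrt T$. That result prompted part (b), and we claim no novelty for the exponent in the linear case. It does not cover logit choice. Treating each list as an arm would also put $K\log J$ in place of $\log N$.

| | Contexts | Regret |
|---|---|---|
| Oh and Iyengar (2021) | independent | $\tilde O(\kappa^{-1}\sqrt{dT})$ plus burn-in |
| Han et al. (2025) | non-adaptive | $\tilde O(\sqrt{dT})$ plus burn-in |
| **This paper** | oblivious | $\tilde O(\sqrt{dT}+e^{14b}d)$ |
| Lee and Oh (2025) | adaptive | $\tilde O(d\sqrt T)$ plus burn-in |
| **This paper** | adaptive | $\tilde O(d^{3/4}\sqrt T+e^{10b}d^3)$ |

*Table 1: Regret under MNL choice with linear utilities.*

We borrow several devices. The layers of Algorithm 2 follow Auer (2002) and Chu et al. (2011). Comparing a click with a simulated click follows McFadden (1978) and Gutmann and Hyvärinen (2010). Algorithm 1 uses the score of the exponential loss (Friedman et al., 2000). Algorithm 3 uses exponential weights over experts (Auer et al., 2002), with linear estimates and a variance bonus as in Bartlett et al. (2008). The lower bounds use blocks of coordinates as in Li et al. (2019), and noisy views of the parameter as in stochastic localisation (Eldan, 2013).

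## 2 Inference

A *pilot* is a vector $\tilde u$ of utilities with $|\tilde u_i-\tilde u_j|\le b$ for all $i,j$. We write $q_S$, $\tilde R$ and $\tilde\Delta$ for the versions of $p_S$, $R$ and $\Delta$ computed from it. Note that $\Lambda^{-1}\le q_S(i)/p_S(i)\le\Lambda$.

### 2.1 Inference with Oblivious Contexts

We turn each click into a binary observation by drawing an independent simulated click $Q'_t\sim q_S$.

**Lemma 2.** *Given $\{Q_t,Q_t'\}=\{i,j\}$ with $i\ne j$, the log-odds that $Q_t=i$ equal $z_{ij}^\top\theta-(\tilde u_i-\tilde u_j)$.*

Indeed, the odds are $p_S(i)q_S(j)/(p_S(j)q_S(i))$, in which the base weights and normalisers cancel.

A *comparison* is a tuple $(z_s,o_s,b_s,y_s)$ with $\|z_s\|\le2$, whose label $y_s\in\{\pm1\}$ has log-odds $l_s=z_s^\top\theta-o_s$. It is *valid* if $|l_s|\le b_s$. For a set $\mathcal C$ of comparisons, put

$$\omega_s=e^{-2b_s},\qquad V(\mathcal C)=B^{-2}I+\sum_{s\in\mathcal C}\omega_sz_sz_s^\top .$$

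**Algorithm 1: Estimation from at most $T$ comparisons**

Set $V=V(\mathcal C)$, $\eta=160L$, $h=T+\lceil\eta\rceil$ and $\theta_0=0$. Pad $\mathcal C$ to size $8h$ with comparisons having $z=0$. For $k=1,\dots,h$:

1. Draw an index $s=s_k$ uniformly. If it was drawn before, set $\psi_k=0$ and go to step 4.
2. Set $v=z_s^\top\theta_{k-1}-o_s$, $\ \bar v=[v]_{b_s+1}$ and $A=\frac12y_s\exp\{-(y_s\bar v+b_s+1)/2\}$.
3. Draw $Y$ from the density $(1+Aw)/2$ on $w\in[-1,1]$. Set $\psi_k=20\sqrt{\omega_s}\,Y-\omega_s(v-\bar v)$.
4. Set $\theta_k=\theta_{k-1}+\eta V^{-1}\big(\psi_kz_s-\theta_{k-1}/(8hB^2)\big)$.

Return $\hat\theta=\theta_h$.

The mean of $A$ is an odd function of the error $\bar v-l_s$. Step 3 makes the whole law of $Y$ depend on this mean alone. Reversing the error therefore reflects the law of $Y$ exactly.

### 2.2 Inference with Adaptive Contexts

Let $\tilde\theta_t$ maximise the likelihood of the first $t-1$ clicks, among parameters satisfying (2) for the first $t$ contexts. The pilot is $\tilde u_i=x_i^\top\tilde\theta_t$. Let $\bar x_S$ and $\Sigma(S)$ be the mean and covariance of $x_i$ under $q_S$. Put

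$$W_t=B^{-2}I+\sum_{s<t}\Sigma_s(S_s),\qquad D(S)=\operatorname{tr}\big(W_t^{-1}\Sigma(S)\big),$$

$$\beta=8\Lambda\sqrt{dL},\qquad \tau=\frac1{\Lambda^2\beta^2\sqrt{dL}} .$$

We linearise the model only where the pilot is accurate. If $D(S)\le\tau^2$, let $G=\{i\in S:\|x_i-\bar x_S\|_{W_t^{-1}}\le\tau\}$. Otherwise let $G=\emptyset$. For $i\in G$, let $\zeta_{S,i}$ be $x_i$ minus the $q_S$-mean of the features conditional on $G$. For $i\notin G$, let $\zeta_{S,i}=0$. Define

$$H(S)=\mathbb E_{i\sim q_S}\big[\zeta_{S,i}\zeta_{S,i}^\top\big],\qquad \phi_S=\mathbb E_{i\sim q_S}[r_i\zeta_{S,i}].$$

By Cauchy-Schwarz, $\phi_S\phi_S^\top\preceq H(S)$. Since $H(S)$ is a multiple of a covariance matrix of the features, it is a non-negative combination of the matrices $z_{ij}z_{ij}^\top$.

## 3 Concentration Results

### 3.1 Concentration Results Relevant to Oblivious Contexts

**Theorem 3.** *There is a universal $C_0\ge1$ with the following property. Let $\mathcal C$ consist of at most $T$ valid comparisons, with fixed $(z_s,o_s,b_s)$ and independent labels. Suppose that $\|z_s\|_{V^{-1}}\le1/(C_0L)$ for all $s\in\mathcal C$, where $V=V(\mathcal C)$. Then for any fixed set of at most $N^2$ vectors $z$, with probability at least $1-T^{-3}$, all of them satisfy*

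$$|z^\top(\hat\theta-\theta)|\le C_0L\sqrt\ell\,\|z\|_{V^{-1}} .$$

The proof is in Appendix A. The corresponding result of Jun et al. (2021) for the MLE requires the squared norms of the design points to be of order $1/d$.

We enforce the norm condition by leaving some data unused. Let $\xi=1/(2C_0L\sqrt\ell)$, and call $\mathcal C$ *stable* if $\|z_s\|_{V(\mathcal C)^{-1}}\le\xi$ for all $s\in\mathcal C$. A union of stable sets is stable. Hence every data set has a largest stable subset, its *core*, which is found by repeatedly deleting violators. The core does not depend on the labels, and it only grows as data arrive.

**Lemma 4.** *Let at most $T$ comparisons arrive in sequence. Let $V_s$ be the matrix of the core just before comparison $s$ arrives. Then $\sum_s\omega_s\min\{\xi^2,\|z_s\|^2_{V_s^{-1}}\}\le6dL$.*

### 3.2 Concentration Results Relevant to Adaptive Contexts

Write $v=\theta-\tilde\theta_t$, $\ \zeta_t=\zeta_{S_t,Q_t}$ and $\chi(S)^2=\min\{1,D(S)\}/(dL)$.

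**Lemma 5.** *With probability at least $1-T^{-3}$, we have $\|v\|_{W_t}\le\beta$ in every round. In any round where this inequality holds, every action $S$ satisfies the following.*

*(a) $\|v\|_{H(S)}\le1$ and $|R(S)-\tilde R(S)-\phi_S^\top v|\le\min\{2,\,3\beta D(S)/\tau\}$.*

*(b) Given the past and $S_t=S$, we have $\mathbb E[\zeta_t\zeta_t^\top]\preceq2H(S)$, and for all $y\in\mathbb R^d$,*

$$\big|y^\top(\mathbb E\zeta_t-H(S)v)\big|\le\chi(S)\|y\|_{H(S)} .$$

Lemmas 4 and 5 are proved in Appendix D.

## 4 Decision-making Algorithms

Our first policy passes each context through a sequence of layers, each with its own store of comparisons. A layer receives a pilot and a symmetric set $\mathcal P$ of *trusted* pairs. It either plays an action that is informative relative to its apparent gap, or passes on a better pilot.

Fix $\gamma\ge1$, and put $\Gamma=36\gamma\Lambda^4$, $\ \epsilon_n=2^{10-n}\Gamma$ and $\bar n=\lceil\log_2(\epsilon_0T)\rceil$. In layer $n$, with $V$ the matrix of its core, define

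$$\rho_{ij}=\min\{1,\|z_{ij}\|_{V^{-1}}/\xi\},\qquad \tilde g(S)=\epsilon_n+\tilde\Delta(S),$$

$$w(S)=\sum_{i,j\in S}q_S(i)q_S(j)\big(\rho_{ij}|r_i-r_j|+\Gamma\rho_{ij}^2\big).$$

A *$\gamma$-search* either returns an action with $w(S)>2^{-10}\tilde g(S)/\gamma$, or declares that $w(S)\le2^{-10}\tilde g(S)$ for all $S$. It may make a false declaration with probability at most $T^{-3}$. Enumeration is a $1$-search.

**Algorithm 2: Layered policy for oblivious contexts**

In each round, start with $\tilde u=0$ and $\mathcal P=\emptyset$. For $n=1,\dots,\bar n$, run a $\gamma$-search in layer $n$.

1. If it returns $S$, play $S$ and draw $Q'_t\sim q_S$. If $\{Q_t,Q'_t\}=\{i,j\}$ with $i<j$ in a fixed ordering, add a comparison to layer $n$. It has $z_s=z_{ij}$, $\ o_s=\tilde u_i-\tilde u_j$, and $y_s=1$ exactly when $Q_t=i$. Set $b_s=1$ if $(i,j)\in\mathcal P$, and $b_s=2b$ otherwise. End the round.
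2. Otherwise, run Algorithm 1 on the core of layer $n$. Replace $\mathcal P$ by $\{(i,j):\rho_{ij}<1\}$. Replace $\tilde u$ by a pilot satisfying $|\tilde u_i-\tilde u_j-z_{ij}^\top\hat\theta|\le\rho_{ij}/2$ on this set, or by $0$ if there is none. Continue to the next layer.

If no layer plays, play a maximiser of $\tilde R$ and store nothing.

Our second policy weighs *experts*. An expert $E$ is a finite sequence of triples $(t,i,j)$, each prescribing one correction to an estimate. Put

$$m=\big(d\log(2TN^2)\big)^{1/4},\qquad \eta=m\sqrt{L/(dT)},\qquad V_t=B^{-2}I+\sum_{s<t}H_s(S_s),$$

$$c(S)=\min\Big\{2,\,m\sqrt{\operatorname{tr}(V_t^{-1}H(S))}\Big\}+\min\{2,\,3\beta D(S)/\tau\}.$$

We assume $\eta d\le1/2$, since otherwise the bound of Proposition 8 is trivial.

**Algorithm 3: Correction policy for adaptive contexts**

Give each expert the weight $\frac12(2TN^2)^{-|E|}$ and the estimate $\vartheta^E=0$. The weights sum to one. In round $t$:

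1. For each of its triples $(t,i,j)$ in order, expert $E$ adds $mV_t^{-1}z_{ij}/\|z_{ij}\|_{V_t^{-1}}$ to $\vartheta^E$, skipping any with $z_{ij}=0$. It then recommends an action $S^E$ maximising $\tilde R(S)+[\phi_S^\top(\vartheta^E-\tilde\theta_t)]_1+c(S)$.
2. Let $\pi^w$ be the law of $S^E$ under the normalised weights. Choose a law $\pi^0$ with $\phi_S\phi_S^\top\preceq d\,\mathbb E_{\pi^0}[\phi\phi^\top]$ for all $S$. Such a law exists by Kiefer and Wolfowitz (1960). Play $S_t\sim\pi=(1-\eta d)\pi^w+\eta d\,\pi^0$.
3. Let $M=\mathbb E_\pi H(S)$ and $\nu(S)=\phi_S^\top M^+\phi_S$, where $M^+$ is the pseudoinverse. Multiply the weight of $E$ by $\exp(\eta\hat\Psi(S^E))$, where
$$\hat\Psi(S)=\tilde R(S)+2c(S)+[\phi_S^\top M^+\zeta_t]_{1/\eta}+3\eta\nu(S).$$
4. Replace each $\vartheta^E$ by $V_{t+1}^{-1}\big(V_t\vartheta^E+H(S_t)\tilde\theta_t+\zeta_t\big)$.

## 5 Regret Bounds

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Let $\sigma_t^2$ be the variance of $r_i$ under $p_{S_t}$, so that $\sigma_t^2\le1/4$.

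**Proposition 6.** *With oblivious contexts, Algorithm 2 satisfies*

$$Reg(T)\le C\gamma L^2\sqrt{d\ell\,\mathbb E\textstyle\sum_t\sigma_t^2}+C\gamma^2e^{14b}d\ell L^4 .$$

**Proposition 7.** *Let $J\ge2K$ and $B\ge\sqrt d$. For every policy there is a problem with oblivious contexts on which*

$$Reg(T)\ge C^{-1}\min\Big\{T,\sqrt{dT\min\{d,\log(J/K)\}}\Big\}.$$

These give Theorem 1(a). For the upper bound, take $\gamma=1$ and use $\min\{T,d\ell L^4\}\le L^2\sqrt{d\ell T}$. For the lower bound, $J\ge2K^2$ implies $\log(2N)\le C\log(J/K)$.

**Proposition 8.** *With adaptive contexts, Algorithm 3 satisfies*

$$Reg(T)\le Cd^{3/4}\sqrt{TL}\,\log^{1/4}(2NT)+Ce^{10b}(dL)^3 .$$

**Proposition 9.** *Let $d$ be sufficiently large, $J\ge Kd$ and $T\ge16d^2$. For every policy there is a problem with adaptive contexts and $B=b=1$ on which*

$$Reg(T)\ge C^{-1}d^{3/4}\sqrt T/\log^{1/4}d .$$

These give Theorem 1(b), since $d^3\le d^{3/4}\sqrt T$ when $T\ge d^{9/2}$. Both lower bounds use a reward of one for every click.

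The last result is proved in Appendix E.

**Proposition 10.** *For ranked lists, with or without empty slots, Algorithm 2 can be run with $\gamma=C\log^3(\Lambda NT)$ in a number of arithmetic operations polynomial in $J$, $K$, $d$, $T$ and $\Lambda$.*

The dependence on $\Lambda$ is harmless, as Proposition 6 is trivial when $\Lambda>T$.

## 6 Conclusion

We have determined the minimax regret of contextual LTR under MNL choice in two regimes, up to logarithmic factors. It is $\sqrt{dT}$ for oblivious contexts and $d^{3/4}\sqrt T$ for adaptive contexts. For a given feature dimension, the length of the list costs only a logarithm.

Several gaps remain. Algorithm 3 is not computationally efficient, and the polynomial in Proposition 10 has high degree. We have not determined the adaptive rate for short horizons or for $J<Kd$. Our additive terms have larger exponents in $b$ than those of earlier work, and we have not tried to optimise them.

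## Appendix A. Proof of Theorem 3

We first represent Algorithm 1 as a function of Gaussian variables. We then analyse a symmetric version of it, and finally couple the two.

**Step 1: representation.** Fix a comparison $s$. Since $P(y_s=\pm1)=e^{\pm l_s/2}/(2\cosh(l_s/2))$, the mean of $A$ is

$$a(\bar v)=\tfrac12e^{-(b_s+1)/2}\,\frac{\sinh((l_s-\bar v)/2)}{\cosh(l_s/2)} .$$

For $|\bar v|\le b_s+1$ we have $|a|\le\frac12$ and $\frac3{20}\sqrt{\omega_s}\le-a'\le\frac14$.

A freshly drawn label is independent of the earlier steps, and the density of $Y$ is affine in $A$. So, given the earlier steps and $s_k$, the variable $Y$ has density $(1+a(\bar v)w)/2$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define $F(g,a)$ as the solution $w\in[-1,1]$ of

$$w-a(1-w^2)/2=2\Phi(g)-1 .$$

For standard normal $g$, the variable $F(g,a)$ has density $(1+aw)/2$ and mean $a/3$. The law of $\hat\theta$ is therefore unchanged if, for fresh indices, we take

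$$\psi_k=20\sqrt{\omega_s}\,F(g_k,a(\bar v))-\omega_s(v-\bar v), \tag{3}$$

with independent standard normal $g_k$. We use three properties of $F$:

$$F(-g,-a)=-F(g,a),\qquad \partial_aF=\frac{1-w^2}{2(1+aw)}\in[0,1],\qquad(\partial_gF)^2\le2\,\partial_aF . \tag{4}$$

For the last, note that $\partial_gF=2\varphi(g)/(1+aw)$. Also $\varphi(g)$ is the covariance of a standard normal $Z$ with $\mathbb I\{Z>g\}$. Hence

$$4\varphi^2\le4\Phi(1-\Phi)=(1-w^2)\big(1+aw-a^2(1-w^2)/4\big)\le(1-w^2)(1+aw).$$

Put $\tilde z_s=V^{-1/2}z_s$ and $P=V^{-1}/B^2$, so that $P+\sum_s\omega_s\tilde z_s\tilde z_s^\top=I$. For $\nu\in[0,5]$ and $C_0$ large,

$$M_s(\nu):=\eta\big(\nu\tilde z_s\tilde z_s^\top+P/(8h)\big)\quad\text{satisfies}\quad0\preceq M_s(\nu)\preceq I .$$

**Step 2: the symmetric process.** Let $\varsigma$ be a smooth odd function with $|\varsigma|\le1$, $\ 0\le\varsigma'\le1$, and $\varsigma(e)=e$ for $|e|\le\frac12$. Define $\theta_k^\circ$ from the same $s_k$ and $g_k$, with three changes:

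- it starts at $\theta$;
- its shrinkage term is $(\theta^\circ_{k-1}-\theta)/(8hB^2)$;
- it uses $\bar v=l_s+\varsigma(v-l_s)$ in (3).

Condition on the indices, and put $\varepsilon_k=V^{1/2}(\theta_k^\circ-\theta)$. By (4) and induction, $\varepsilon_k$ is an odd function of $(g_1,\dots,g_k)$. So it has mean zero.

For a fresh index, the slope $\nu=-\partial_v\psi_k$ satisfies

$$5\ge\nu\ge\omega_s\big(3\varsigma'\partial_aF+1-\varsigma'\big)\ge\omega_s\,\partial_aF .$$

By (4), $(\partial_g\psi_k)^2\le800\nu$. For a repeated index both sides are zero.

Let $\Xi_k$ be the Jacobian of $\varepsilon_k$ times its transpose, and write $M=M_{s_k}(\nu)$. If $\Xi_{k-1}\preceq800\eta I$, then

$$\Xi_k=(I-M)\Xi_{k-1}(I-M)+\eta^2(\partial_g\psi_k)^2\tilde z_{s_k}\tilde z_{s_k}^\top\preceq800\eta\big((I-M)^2+M\big)\preceq800\eta I .$$

Thus every $\varepsilon_k$ is $\sqrt{800\eta}$-Lipschitz. By Gaussian concentration, for fixed $y$,

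$$P\big(|y^\top\varepsilon_k|>\lambda\|y\|\big)\le2e^{-\lambda^2/(1600\eta)} .$$

For $C_0$ large, each of the following therefore fails with probability at most $T^{-3}/4$.

(i) $|\tilde z_{s_k}^\top\varepsilon_{k-1}|\le\frac12$ for all $k\le h$.

(ii) $|z^\top(\theta_h^\circ-\theta)|\le C\sqrt{L(\ell+L)}\,\|z\|_{V^{-1}}$ for all the given vectors $z$.

For (ii), use a union bound over the vectors if $\log(2N)\le d$, and over a $\frac12$-net of the unit sphere otherwise.

**Step 3: coupling.** Let $\theta'_k$ have only the first two changes of Step 2. Under (i) both clipping rules leave $v$ unchanged, so $\theta'_h=\theta_h^\circ$. The difference $\delta_k=V^{1/2}(\theta_k-\theta_k')$ obeys

$$\delta_k=\big(I-M_{s_k}(\nu_k)\big)\delta_{k-1}-\frac{\eta}{8h}\,\frac{V^{-1/2}\theta}{B^2}.$$

Here $\nu_k\in[0,5]$ is minus the secant slope of (3) between the two values of $v$. We set $\nu_k=\omega_{s_k}$ if these values agree, and $\nu_k=0$ for a repeated index. Since $\|V^{-1/2}\theta\|\le B^2$, the additive terms contribute at most $\eta/8$ to $\|\delta_h\|$.

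It remains to bound $\bar\delta_k=(I-M_{s_k}(\nu_k))\bar\delta_{k-1}$, where $\bar\delta_0=\delta_0$ and $\|\delta_0\|^2\le1+4TB^2$. Let $\mathcal E_k$ be the event $\sum_{k'\le k}\omega_{s_{k'}}\tilde z_{s_{k'}}\tilde z_{s_{k'}}^\top\preceq I/2$.

The mean of (3) over $g_k$ has slope at most $-\omega_s$ in $v$. So $\nu_k$ has conditional mean at least $\omega_{s_k}$ for a fresh index. On $\mathcal E_{k-1}$, the conditional mean of $M_{s_k}(\nu_k)$ is therefore at least $\eta I/(16h)$. Using $(I-M)^2\preceq I-M$,

$$\mathbb E\big[\|\bar\delta_h\|^2\,\mathbb I\{\mathcal E_h\}\big]\le e^{-\eta/16}(1+4TB^2)\le T^{-3}/4 .$$

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) applies to a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$ whose mean has norm at most $1/8$. It shows that the sum has norm above $1/2$ with probability at most $d(e/4)^{1/(2R)}$. Taking $R=(C_0L)^{-2}$ gives $P(\mathcal E_h^c)\le T^{-3}/4$.

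By Markov's inequality, with probability at least $1-T^{-3}$ we have (i), (ii) and $\|\delta_h\|\le1+20L$. The theorem follows. $\square$

## Appendix B. Proof of Regret Upper Bounds

### B.1 Proof of Proposition 6

We may assume $\gamma\Lambda\le T$, so that $\bar n\le CL$.

**Step 1: independence.** Give layer $n$ three independent random seeds in each round. The first drives the search and, if the layer plays, selects the unordered pair $\{Q_t,Q'_t\}$. The second decides the label given that pair. The third drives Algorithm 1.

Let $\mathcal F_n$ be generated by all seeds of the layers below $n$ and the first seeds of layer $n$. The lower layers use nothing from layer $n$ or above. The search in layer $n$ does not use that layer's labels. Since the contexts are fixed, induction on $t$ shows that the rounds reaching layer $n$, its decisions, and all its stored triples $(z_s,o_s,b_s)$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, its labels are independent and follow Lemma 2.

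Theorem 3 therefore applies, given $\mathcal F_n$, to each call of Algorithm 1 on valid comparisons. Outside an event of probability $2\bar nT^{-2}$, no search makes a false declaration and every such call gives

$$|z_{ij}^\top(\hat\theta-\theta)|\le\rho_{ij}/2\quad\text{whenever }\rho_{ij}<1. \tag{5}$$

The exceptional event costs at most $CL$ in regret. We work on its complement.

**Step 2: change of measure.** Fix $S$ and write $p=p_S$ and $q=q_S$. Suppose that the pilot error $e=\tilde u-u$ satisfies $|e_i-e_j|\le1$ on $\mathcal P$. Let $U=U(S)$ be the $p\otimes p$ probability of an untrusted pair.

Call $i$ *good* if $p\{j:(i,j)\notin\mathcal P\}\le1/\Lambda$. We have $p(i)/q(i)=\sum_jp(j)e^{e_j-e_i}$ and $\Lambda\ge e^2$. Together with Markov's inequality, this gives

$$\tfrac14\le p(i)/q(i)\le4\ \text{ for good }i,\qquad p(\text{not good})\le\Lambda U,\qquad q(\text{not good})\le\Lambda^2U . \tag{6}$$

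**Step 3: the invariant.** Put $c_*=2^{-10}$ and $g_n(S)=\epsilon_n+\Delta(S)$. We claim that every output of layer $n$ satisfies $|e_i-e_j|\le1$ on its trusted set, and, for all $S$,

$$|\tilde R(S)-R(S)|\le g_n(S)/8,\qquad U(S)\le\tfrac32c_*\Lambda^2g_n(S)/\Gamma . \tag{7}$$

The initial pilot satisfies this with $n=0$. Assume the claim for layer $n-1$ in all rounds. Then all comparisons in layer $n$ are valid.

Write $g=g_n(S)$. The input to layer $n$ has $|\tilde R-R|\le g/4$ and $U\le3c_*\Lambda^2g/\Gamma$. It follows that $|\max\tilde R-\max R|\le\epsilon_n/4$, and hence $g/2\le\tilde g(S)\le3g/2$.

Suppose that the layer passes, so that $w(S)\le\frac32c_*g$. Mark its output with primes. Newly untrusted pairs have $\rho_{ij}=1$, so

$$U'\le\Lambda^2\,\mathbb E_{q\otimes q}\rho^2\le\Lambda^2w(S)/\Gamma .$$

This is the second part of (7).

By (5) the true utilities are a feasible pilot. Hence $|e'_i-e'_j|\le\rho_{ij}$ whenever $\rho_{ij}<1$. Let $f_{ij}=\rho_{ij}|r_i-r_j|\in[0,1]$. The identity

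$$\tilde R'(S)-R(S)=\tfrac12\sum_{i,j}\big(q'(i)p(j)+q'(j)p(i)\big)\tanh\Big(\frac{e_i'-e_j'}2\Big)(r_i-r_j)$$

gives $|\tilde R'(S)-R(S)|\le\mathbb E_{q'\otimes p}f$. Apply (6), first to $q'$ and then to $q$:

$$\mathbb E_{q'\otimes p}f\le4\,\mathbb E_{p\otimes p}f+\Lambda^2U'\le64\,\mathbb E_{q\otimes q}f+8\Lambda U+\Lambda^2U' .$$

The right side is at most $64w(S)+8\Lambda U\le97c_*g\le g/8$. This proves the claim.

**Step 4: regret.** If no layer plays, (7) gives $\Delta(S_t)\le\epsilon_{\bar n}\le1/T$. Set $I_t=0$ in such rounds.

If layer $n$ plays $S$, then $w(S)>c_*g/(2\gamma)$. Let $I_t=\mathbb E_{p\otimes q}[\omega_{ij}\rho_{ij}^2]$, where $\omega_{ij}$ is $e^{-2}$ on trusted pairs and $\Lambda^{-2}$ on the others. We split $w(S)$ into three parts.

- Pairs that are untrusted or have a member that is not good contribute at most $3\Lambda^2U\le c_*g/(4\gamma)$ to $\mathbb E_{q\otimes q}f$.
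- On the other pairs, $q(i)q(j)\le8\sqrt{p(i)p(j)}\sqrt{p(i)q(j)}$. By Cauchy-Schwarz they contribute at most $8\sqrt{2\sigma_t^2}\sqrt{e^2I_t}\le31\sigma_t\sqrt{I_t}$.
- The remaining term is $\Gamma\,\mathbb E_{q\otimes q}\rho^2\le\Gamma\Lambda^3I_t$.

Consequently,

$$\Delta(S_t)\le g\le C\gamma\big(\sigma_t\sqrt{I_t}+\gamma\Lambda^7I_t\big).$$

On every history, $I_t$ is the conditional mean of $\omega\rho^2$ for the pair drawn in round $t$. Applying Lemma 4 to each layer gives

$$\mathbb E\sum_tI_t\le6\bar ndL/\xi^2\le Cd\ell L^4 .$$

Summing over $t$ and using Cauchy-Schwarz completes the proof. $\square$

### B.2 Proof of Proposition 8

All sums below stop just before the first round in which $\|v\|_{W_t}>\beta$. Whether round $t$ is included is determined before $S_t$ is drawn. By Lemma 5, the omitted rounds cost at most $1$ in expectation.

The matrices $\Sigma$ and $H$ have trace at most one. So $\log\det W_t$ and $\log\det V_t$ each grow by at most $2dL$. Writing $H_t=H_t(S_t)$, the usual determinant inequalities give

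$$\sum_t\operatorname{tr}(V_{t+1}^{-1}H_t)\le2dL,\quad\sum_t\min\{1,\operatorname{tr}(V_t^{-1}H_t)\}\le4dL,\quad\sum_t\min\{1,D(S_t)\}\le4dL .$$

In particular,

$$\sum_t\chi(S_t)^2\le4,\qquad\sum_tc(S_t)\le Cm\sqrt{dLT}+C\Lambda^5(dL)^3 . \tag{8}$$

**Step 1: an accurate expert with few corrections.** We build a random expert $E^*$ round by round. Let $\delta=\vartheta^{E^*}-\theta$. In round $t$, as long as some ordered pair has $z_{ij}^\top\delta<-m\|z_{ij}\|_{V_t^{-1}}$, append $(t,i,j)$ and apply that correction. Each correction lowers $\|\delta\|^2_{V_t}$ by at least $m^2$, so this stops.

After the click, $\delta$ becomes $\delta'=V_{t+1}^{-1}(V_t\delta+\epsilon)$, where $\epsilon=\zeta_t-H_tv$. With $y=V_{t+1}^{-1}V_t\delta$,

$$\|\delta'\|^2_{V_{t+1}}=\big(2y^\top V_t\delta-\|y\|_{V_t}^2-\|y\|_{H_t}^2\big)+2y^\top\epsilon+\|\epsilon\|^2_{V_{t+1}^{-1}} .$$

The bracket is at most $\|\delta\|^2_{V_t}-\|y\|_{H_t}^2$. Given $S_t$, Lemma 5 yields $2y^\top\mathbb E\epsilon\le\|y\|_{H_t}^2+\chi(S_t)^2$ and $\mathbb E[\epsilon\epsilon^\top]\preceq6H_t$. Hence

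$$\mathbb E\|\delta'\|^2_{V_{t+1}}\le\|\delta\|^2_{V_t}+\chi(S_t)^2+6\operatorname{tr}(V_{t+1}^{-1}H_t).$$

Initially $\|\delta\|^2_{V_1}\le1$. Telescoping gives $m^2\,\mathbb E|E^*|\le17dL$. The initial weight $w^*$ of $E^*$ therefore satisfies

$$\mathbb E\log(1/w^*)\le1+17Lm^2. \tag{9}$$

**Step 2: optimism.** After the corrections of round $t$, every pair has $|z_{ij}^\top\delta|\le m\|z_{ij}\|_{V_t^{-1}}$. Since $H(S)$ is a non-negative combination of the $z_{ij}z_{ij}^\top$, every action satisfies

$$|\phi_S^\top\delta|\le\|\delta\|_{H(S)}\le m\sqrt{\operatorname{tr}(V_t^{-1}H(S))}.$$

Let $\Psi(S)=\tilde R(S)+\phi_S^\top v+2c(S)$. Lemma 5(a) gives $|\phi_S^\top v|\le1$. It then shows that the index maximised by $E^*$ lies between $R(S)$ and $\Psi(S)$. Thus

$$\max_SR(S)\le\Psi(S^{E^*}),\qquad\Psi(S)\le R(S)+3c(S)\quad\text{for all }S. \tag{10}$$

**Step 3: the estimates.** We have $M\succeq\eta\phi_S\phi_S^\top$. So $\phi_S$ lies in the range of $M$, and $\nu(S)\le1/\eta$. Since $\pi^w\le2\pi$, we also have $\mathbb E_{\pi^w}\nu\le2d$.

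Fix $S$ and let $X=\phi_S^\top M^+\zeta_t$. Write $\mathbb E_t$ for expectation over $(S_t,Q_t)$, and put $\bar\chi_t^2=\mathbb E_\pi\chi^2$. By Lemma 5(b) and Cauchy-Schwarz,

$$\mathbb E_tX^2\le2\nu(S),\qquad|\mathbb E_tX-\phi_S^\top v|\le\bar\chi_t\sqrt{\nu(S)}\le\eta\nu(S)+\bar\chi_t^2/\eta .$$

Clipping at $1/\eta$ moves the mean by at most $\eta\,\mathbb E_tX^2$. Therefore

$$-\bar\chi_t^2/\eta\le\mathbb E_t\hat\Psi(S)-\Psi(S)\le6\eta\nu(S)+\bar\chi_t^2/\eta . \tag{11}$$

Moreover $\eta|\hat\Psi|\le7$ and $\mathbb E_t\hat\Psi(S)^2\le C(1+\nu(S))$.

**Step 4: exponential weights.** Use $e^a\le1+a+Ca^2$ for $|a|\le7$, and compare the total weight with the weight of $E^*$. On every sample path,

$$\sum_t\big(\hat\Psi(S^{E^*})-\mathbb E_{\pi^w}\hat\Psi\big)\le\frac{\log(1/w^*)}\eta+C\eta\sum_t\mathbb E_{\pi^w}\hat\Psi^2 .$$

The recommendation of $E^*$ in round $t$ is determined before $S_t$ is drawn, so (11) applies to it. Take expectations and use (8) to (11). The draws from $\pi^0$ cost at most $\eta dT$. We obtain

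$$Reg(T)\le C\Big(\frac{Lm^2}\eta+\eta dT+m\sqrt{dLT}+\Lambda^5(dL)^3\Big).$$

The first three terms are equal by the choice of $\eta$. Substituting $m$ gives the result. $\square$

## Appendix C. Proof of Regret Lower Bounds

In both proofs every item-slot pair has base weight $1/K$ and reward one, and its features depend only on the item. The reward of a list is then $Z/(1+Z)$, where $Z$ is the average of $e^{u}$ over its slots.

Suppose that all utilities lie in $[-\frac12,\frac12]$, and that at least $K$ items have the largest item utility $u^*$. Then

$$\Delta(S)\ge\tfrac1{12}\big(u^*-\text{average utility of the items in }S\big). \tag{12}$$

Rounds left over after the last block have zero features.

### C.1 Proof of Proposition 7

Put

$$m=\min\{d,\lfloor\log_2(J/K)\rfloor,\lfloor\sqrt T\rfloor\},\qquad n=\min\{\lfloor d/m\rfloor,\lfloor T/m^2\rfloor\}.$$

Form $n$ blocks of $T'=\lfloor T/n\rfloor\ge m^2$ rounds, and give each block its own $m$ coordinates. In a block, the item features are $s/\sqrt m$ on those coordinates, with each $s\in\{\pm1\}^m$ used by at least $K$ items.

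On the same coordinates let $\theta=h\sqrt m\,\vartheta$, where $h=1/(4\sqrt{T'})$ and $\vartheta$ is uniform on $\{\pm1\}^m$, independently across blocks. The utilities $h\,s^\top\vartheta$ lie in $[-\frac14,\frac14]$, and $\|\theta\|\le\sqrt d$.

For a given coordinate, let $F$ be the sum over its block of the fraction of slots showing the wrong sign. By (12), this coordinate contributes at least $hF/6$ to the regret.

Flipping that coordinate of $\vartheta$ moves each utility in its block by $2h$, and changes nothing in other blocks. By Hoeffding's lemma, the Kullback-Leibler (KL) divergence is at most $2h^2$ per round, and so at most $1/8$ in total. By Pinsker's inequality, the two expected values of $F$ sum to at least $3T'/4$.

Averaging over $\vartheta$, the regret is at least

$$nmhT'/16\ge C^{-1}m\sqrt{nT}\ge C^{-1}\min\{T,\sqrt{dmT}\}.$$

If $m=\lfloor\sqrt T\rfloor$ then $dm\ge T/4$. The stated bound follows in every case. $\square$

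### C.2 Proof of Proposition 9

We use standard facts about a density $\pi\propto e^{-U}$ with $\nabla^2U\succeq I$ (Bakry et al., 2014, Chapters 4, 5 and 9).

- Every $1$-Lipschitz function has variance at most one, and is $1$-subgaussian about its mean.
- Any law $\pi'$ can be coupled to $\pi$ with mean squared distance at most $2\,KL(\pi'\|\pi)$.

**Step 1: construction.** For a small constant $c_0>0$, put

$$\tau=\sqrt{d/T},\qquad m=c_0(d/\log d)^{1/4},\qquad\alpha=m/\sqrt d .$$

Let $\theta=\tau w$ with $w\sim N(0,I_d)$. Use $n=\lfloor\alpha^{-2}\rfloor$ blocks of $T'=\lfloor T/n\rfloor$ rounds, so that $T'\tau^2\le2m^2$. Divide the items into $d$ types with at least $K$ items each.

In each block one type is *planted*. Let $\mathcal H$ be the history at the start of a block, including the identities of earlier planted types. Let $\pi$ be the posterior of $w$ given $\mathcal H$, and let $\bar w$ be its mean.

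Choose the planted type uniformly, and give it the feature $y/(2\sqrt d)$, where

$$y=\alpha(w-\bar w)+g,\qquad g\sim N(0,I_d).$$

Give the other types independent features drawn from the law of $y/(2\sqrt d)$ given $\mathcal H$. These features are kept throughout the block. For now we ignore (2), and extend the policy arbitrarily to contexts that violate it.

**Step 2: the posterior stays wide.** Write $\pi\propto e^{-U}$. The prior contributes $I$ to $\nabla^2U$. Each earlier planted feature contributes $\alpha^2I$, and the other features contribute nothing. Each click contributes $\tau^2$ times a covariance matrix of features. Hence $\nabla^2U\succeq I$.

If all earlier features have norm at most one, then

$$\operatorname{tr}\nabla^2U\le d+n\alpha^2d+T\tau^2\le3d .$$

Integration by parts gives $\mathbb E_\pi(w-\bar w)^\top\nabla U=d$ and $\mathbb E_\pi\|\nabla U\|^2=\mathbb E_\pi\operatorname{tr}\nabla^2U$. By Cauchy-Schwarz and the variance bound,

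$$d/3\le\mathbb E_\pi\|w-\bar w\|^2\le d .$$

Apply concentration and a union bound over the at most $d^2$ features. With probability tending to one as $d$ grows, $\|w\|\le2\sqrt d$ and the following hold in every block.

- $\sqrt d/2\le\|w-\bar w\|\le2\sqrt d$, and all features have norm at most one.
- Every unplanted feature has $|x^\top w|\le C\sqrt{\log d}$.
- $|(w-\bar w)^\top\bar w|+|g^\top w|\le C\sqrt{d\log d}$.

Call this event $\mathcal E$. On it, the planted feature has $x^\top w\ge m/8-C\sqrt{\log d}$. For large $d$, its utility therefore exceeds those of the other types by at least $\tau m/20$. Also $\|\theta\|\le2d/\sqrt T\le\frac12$, so (2) holds with $B=b=1$.

**Step 3: the planted type is rarely found.** Fix a block and condition on $\mathcal H$. The mutual information between $w$ and $y$ is at most $\alpha^2\mathbb E_\pi\|w-\bar w\|^2/2\le m^2/2$. Couple the law of $w$ given $y$ to $\pi$. This yields $w^0\sim\pi$, independent of $y$, with $\mathbb E\|w-w^0\|^2\le m^2$.

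Take $(w,w^0,y)$ independent of the unplanted features and of the identity of the planted type. That identity is then uniform given $\mathcal H$, $w^0$ and the block's features.

Let $F$ be the sum over the block of the fraction of slots holding the planted type. Let $\mathbb E^0$ refer to running the block with $\tau w^0$ in place of $\theta$. By the uniformity just noted, $\mathbb E^0F=T'/d$.

For large $d$, the following event $\mathcal E'$ has overall probability at least $0.98$.

- $\|w\|$ and $\|w^0\|$ are at most $2\sqrt d$, and the block's features have norm at most one.
- $\|w-w^0\|\le10m$.
- Every unplanted feature has $|x^\top(w-w^0)|\le Cm\sqrt{\log d/d}$.

On $\mathcal E'$ the utility differences $e_i=\tau x_i^\top(w-w^0)$ lie in $[-1,1]$. The divergence between the two click laws in one round is then

$$KL(p^0\|p)=\log\mathbb E_{p^0}e^{e_i}-\mathbb E_{p^0}e_i\le\mathbb E_{p^0}e_i^2 .$$

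Under $p^0$, the probability of clicking the planted type is at most twice its fraction of the slots.

Now condition on $\mathcal H$, $w$, $w^0$, the features and the planted type. By the chain rule, the divergence $KL$ between the two runs of the block satisfies

$$\mathbb E\big[\mathbb I\{\mathcal E'\}\,KL\big]\le C\tau^2m^2\big(\mathbb E^0F+T'\log d/d\big)\le Cm^4\log d/d=Cc_0^4 .$$

By Markov's and Pinsker's inequalities, the true run has

$$P(F>T'/2)\le2/d+0.02+Cc_0^2\le0.1$$

for small $c_0$ and large $d$.

**Step 4: conclusion.** On $\mathcal E\cap\{F\le T'/2\}$, (12) shows that the block costs at least $\tau mT'/480$. The expected regret incurred on $\mathcal E$ is therefore at least $C^{-1}\tau mT=C^{-1}m\sqrt{dT}$.

Finally, replace $\theta$ by zero if $\|\theta\|>\frac12$, and replace all features by zero once any feature would have norm above one. The problem now always satisfies (2), and it is unchanged on $\mathcal E$. Some value of $\theta$ attains the average regret. $\square$

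## Appendix D. Proofs of Technical Lemmas

### D.1 Proof of Lemma 4

Let $F(\mathcal C)=\log\det V(\mathcal C)$. Its total increase, from no data to all the data, is at most $d\log(1+4TB^2)\le2dL$.

If comparison $s$ joins the core on arrival, then $F$ of the core rises by at least

$$\log\big(1+\omega_s\|z_s\|^2_{V_s^{-1}}\big)\ge\tfrac12\omega_s\min\{\xi^2,\|z_s\|^2_{V_s^{-1}}\}.$$

Such comparisons contribute at most $4dL$ to the sum.

Now let $\mathcal B$ be a non-empty set of stored comparisons outside the current core $\mathcal C$. The set $\mathcal C\cup\mathcal B$ is not stable, and any violator $s$ lies in $\mathcal B$. Removing it lowers $F$ by

$$-\log\big(1-\omega_s\|z_s\|^2_{V(\mathcal C\cup\mathcal B)^{-1}}\big)\ge\omega_s\xi^2 .$$

By induction, $F(\mathcal C\cup\mathcal B)-F(\mathcal C)\ge\xi^2\sum_{s\in\mathcal B}\omega_s$.

Apply this to each batch of earlier comparisons that joins the core, and finally to those that never join. The increments telescope, so these comparisons contribute at most $2dL$. $\square$

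### D.2 Proof of Lemma 5

**The confidence bound.** For a parameter $\theta'$, let $p'_s$ be its click law in round $s$, and let $h_s^2=1-\sum_i\sqrt{p_s(i)p'_s(i)}$. The product

$$\prod_{s<t}\frac{\sqrt{p'_s(Q_s)/p_s(Q_s)}}{1-h_s^2}$$

is a non-negative martingale with mean one. Apply Ville's inequality on a $1/T$-net of the ball of radius $B$, which has at most $(3BT)^d$ points. With probability at least $1-T^{-3}$, for all $t$ and all net points,

$$\sum_{s<t}h_s^2\le\tfrac12\sum_{s<t}\log\frac{p_s(Q_s)}{p'_s(Q_s)}+4dL .$$

Moving to the nearest net point changes each log-probability and each $h_s^2$ by at most $2/T$. The likelihood of $\tilde\theta_t$ is at least that of $\theta$. So $\sum_{s<t}h_s^2\le7dL$ for $\theta'=\tilde\theta_t$.

For this parameter $p_s'/p_s\ge1/\Lambda$. Hence

$$h_s^2\ge\frac{\mathbb E_{p_s}\log^2(p'_s/p_s)}{8\Lambda}\ge\frac{\|v\|^2_{\Sigma_s(S_s)}}{8\Lambda^2}.$$

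Thus $\|v\|^2_{W_t}\le4+56\Lambda^2dL\le\beta^2$.

**The expansion.** Fix $S$ and put $e_i=(x_i-\bar x_S)^\top v$. Then $\mathbb E_qe=0$, $\ |e_i|\le2b$ and $\mathbb E_qe^2\le\beta^2D$.

We have $p(i)/q(i)=e^{e_i}/Z$, where $1\le Z\le1+\Lambda\,\mathbb E_qe^2/2$. Therefore

$$p(i)/q(i)=1+e_i+\varrho_i,\qquad|\varrho_i|\le\tfrac12\Lambda^2\big(e_i^2+\mathbb E_qe^2\big).$$

For $i\in G$ we have $|e_i|\le\beta\tau\le\frac12$. It follows that $p(i)\le2q(i)$ and $|\zeta_{S,i}^\top v|\le1$. This proves the first claims of (a) and (b).

On $G$, the difference $e_i-\zeta_{S,i}^\top v$ equals the constant $\mathbb E_q[e\mid G]$. Since $\mathbb E_qe=0$,

$$\mathbb E_q|e_i-\zeta_{S,i}^\top v|\le2\,\mathbb E_q\big[|e_i|\,\mathbb I\{i\notin G\}\big]\le2\beta D/\tau .$$

If $D\le\tau^2$, the last step uses $\|x_i-\bar x_S\|_{W_t^{-1}}>\tau$ outside $G$. If $D>\tau^2$, it uses $\sqrt D\le D/\tau$.

Now $R-\tilde R=\mathbb E_q[r(e+\varrho)]$ and $\mathbb E_q|\varrho|\le\Lambda^2\beta^2D\le\beta D/\tau$. This gives the bound $3\beta D/\tau$ in (a). The bound $2$ follows from $|\phi_S^\top v|\le1$.

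Finally, $\mathbb E_q\zeta=0$ gives $\mathbb E\zeta_t-H(S)v=\mathbb E_q[\zeta\varrho]$. On $G$ we have $|\varrho_i|\le\Lambda^2\beta^2\tau^2$, so

$$\mathbb E_q\big[\varrho^2\,\mathbb I\{G\}\big]\le\Lambda^4\beta^4\tau^2\min\{1,D\}=\chi(S)^2 .$$

Cauchy-Schwarz completes (b). $\square$

## Appendix E. Proof of Proposition 10

Finding a pilot is a system of difference constraints. Maximising $\tilde R$ over lists is a linear programme (Davis et al., 2013). It remains to implement the search.

We use Theorem 1.2 of Berstein and Onn (2008). It concerns a complete bipartite graph with a fixed number of integer weight functions on its edges. Any function of their totals, given by a comparison oracle, can be maximised over perfect matchings with success probability at least $1/2$. The time is polynomial in the size of the graph and the largest weight. Lists become perfect matchings after adding dummy slots and items of weight zero.

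**Step 1: scales.** Suppose that some $S^\circ$ has $w(S^\circ)>2^{-10}\tilde g(S^\circ)$. Put $\delta=2^{-12}\min\{1,\epsilon_n\}/\Gamma$. Pairs with $\rho_{ij}<\delta$ contribute at most half of $w(S^\circ)$.

Classify the other pairs by rounding $\rho_{ij}$ and $|r_i-r_j|$ down to powers of two, $a$ and $a'$. Set $a'=0$ if $|r_i-r_j|<\delta$. Within a class, the summand $\rho_{ij}|r_i-r_j|+\Gamma\rho_{ij}^2$ is within a constant factor of $aa'+\Gamma a^2$. Some class carries at least $w(S^\circ)/(C\log^2(1/\delta))$.

**Step 2: a random product set.** For that class, draw $g\sim N(0,V^{-1}/\xi^2)$, $\ g'\sim N(0,1)$ and uniform shifts $U,U'\in[0,1]$, all independent. Give alternative $i$ the two phases

$$g^\top x_i/a+U,\qquad g'r_i/a'+U'\pmod 1,$$

omitting the second if $a'=0$. Let $A$ contain the alternatives with all phases in $[0,\frac14]$. Let $A'$ contain those with all phases in $[\frac12,\frac34]$.

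A Gaussian variable of variance at least one has, modulo one, a density bounded below by a constant. So each pair in the class lies in $A\times A'$ with constant probability. With constant probability, $A\times A'$ therefore holds a constant fraction of the class's mass under $q_{S^\circ}\otimes q_{S^\circ}$.

Except with arbitrarily small constant probability, $|g'|\le C$ and $|g^\top z_{ij}|\le C\sqrt{\log(2N)}\,\|z_{ij}\|_{V^{-1}}/\xi$ for all pairs. Every pair in $A\times A'$ then has summand at least $f_0=(aa'+\Gamma a^2)/(C\log(2N))$. When both events occur,

$$w(S)\ge f_0\,q_S(A)q_S(A')\quad\text{for all }S,\qquad f_0\,q_{S^\circ}(A)q_{S^\circ}(A')\ge\frac{w(S^\circ)}{C\log(2N)\log^2(1/\delta)} .$$

**Step 3: matching.** It now suffices to maximise $q_S(A)q_S(A')/\tilde g(S)$ within a constant factor. This is a function of four sums over $S$: the total pilot weight, the reward-weighted total, and the totals within $A$ and $A'$.

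Guess the largest pilot weight in $S^\circ$ and scale it to one. Exclude heavier alternatives by counting them with a fifth weight function. Round the four sets of coefficients down to multiples of $\delta^2/(CN)$, and require the rounded total weight to be at least $1/2$.

We have $q_{S^\circ}(A)q_{S^\circ}(A')\ge\delta^2/C$ and $\tilde g\ge\delta$. With a sufficiently fine rounding constant, the objective at $S^\circ$ falls by at most a constant factor, and no admissible objective rises by more than a constant factor. The theorem of Berstein and Onn solves the rounded problem in polynomial time.

Try every class and every guess, and repeat $C\log(2T)$ times. Evaluate $w/\tilde g$ exactly on each candidate, and return a candidate if its ratio exceeds $2^{-10}/\gamma$. Since $\log(1/\delta)\le C\log(\gamma\Lambda T)$, this is a $\gamma$-search for $\gamma=C\log^3(\Lambda NT)$. $\square$
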